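# A SHARP COMPLEXITY THRESHOLD FOR ROBUST STABILIZATION OVER POLYHEDRA OF MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the $\epsilon$-pseudospectral abscissa over a polyhedron of matrices is NP-hard at $\epsilon=0$ and tends to a semidefinite program as $\epsilon\to\infty$. We study the range in between. Fix $\epsilon\in(0,1)$, and suppose a rational polyhedron is known to contain a matrix of norm at most one whose distance to instability is at least $\epsilon$. We show that a stable member can be found in polynomial time if $\epsilon>\kappa$, and that finding one is NP-hard if $\epsilon<\kappa$. The constant $\kappa\approx0.3047$ is determined by an elliptic integral. In discrete time, where no norm bound is needed, the threshold is $\sqrt2-1$. The proof has two parts. The first is a reduction showing that, unless P = NP, no polynomial-time algorithm can improve by a fixed amount on the worst-case eigenvalue bounds supplied by the numerical range. The second is a sharp, dimension-free bound on the initial growth rate of a stable contraction in terms of its distance to instability.

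**Key words.** pseudospectrum, eigenvalue optimization, distance to instability, numerical range, hardness of approximation, characteristic function

**AMS subject classifications.** 15A60, 68Q17, 93D09, 47A45, 90C26

## 1. Introduction

Burke, Lewis, and Overton [9] proposed designing robustly stable systems by minimizing the pseudospectral abscissa $\alpha_\epsilon$ over a feasible set $F$ of matrices. They observed that this family of problems joins two very different extremes. At $\epsilon=0$ one minimizes the spectral abscissa $\alpha$, which is NP-hard for polyhedral $F$ [7]. As $\epsilon\to\infty$ one minimizes the initial growth rate
$$\omega(X)=\lambda_{\max}\Big(\frac{X+X^*}2\Big),$$
which is convex. This suggests a question: *how much robustness makes stabilization tractable?*

We answer this question for rational polyhedra. Fix $\epsilon\in(0,1)$, and suppose $F$ contains an unknown matrix $X$ with $\|X\|\le1$ and $\alpha_\epsilon(X)\le0$. (Some normalization is needed, since scaling $X$ scales $\epsilon$.) Our main result, Theorem 8.1, identifies an explicit number $\psi(\epsilon)$ such that, for each fixed $\eta>0$,

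- a member of $F$ with $\omega\le\psi(\epsilon)+\eta$ can be found in polynomial time, but
- finding a member with merely $\alpha<\psi(\epsilon)-\eta$ is NP-hard.

The function $\psi$ changes sign exactly once, at the solution $\kappa\approx0.3047$ of
$$\int_\kappa^1\mathbf K\big(\sqrt{1-t^2}\big)\,\frac{dt}{t}=\frac{\pi^2}{4},\tag{1.1}$$
where $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2s)^{-1/2}ds$. Above $\kappa$, convex optimization finds a stable matrix with no transient growth at all. Below $\kappa$, it is NP-hard to find any stable matrix. The hardness holds for unconstrained real affine families, and also for simultaneous stabilization by static output feedback.

Section 2 fixes the computational model, and section 3 discusses earlier work. In section 4 we prove that it is hard to find even a very crude substitute for a sign vector in an affine subspace. Section 5 turns this into a general statement about matrices: if one is promised a direct sum of unitary copies of $A$, it is hard to keep eigenvalues away from any given point of the numerical range of $A$. One consequence is that, for *every* fixed $\epsilon>0$, the limiting problem $\epsilon=\infty$ has the best worst-case additive error of any polynomial-time method for minimizing $\alpha_\epsilon$ over polytopes of contractions, unless P = NP.

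These results reduce our question to an extremal problem: how large can $\omega(X)$ be when $\|X\|\le1$ and $\alpha_\epsilon(X)\le0$? Sections 6 and 7 solve it. In particular, a matrix whose distance to instability exceeds $\kappa$ times its norm has negative definite Hermitian part, and no smaller constant works in all dimensions. Section 8 assembles the thresholds.

## 2. Notation

We write $\mathbf M^n$ for the complex $n\times n$ matrices, $\|\cdot\|$ for the operator 2-norm, and $\mathbf D$ for the closed unit disk. A *contraction* is a matrix of norm at most one. For $\epsilon\ge0$, the pseudospectrum is
$$\Lambda_\epsilon(X)=\{z:\sigma_{\min}(X-zI)\le\epsilon\}.$$
The largest real part and the largest modulus of its points are $\alpha_\epsilon(X)$ and $\rho_\epsilon(X)$. We omit the subscript when $\epsilon=0$. The corresponding quantities for the numerical range $W(X)=\{u^*Xu:\|u\|=1\}$ are $\omega(X)$ and $w(X)$. We use the standard facts $\|X\|\le2w(X)$ and
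$$\Lambda(X)+\delta\mathbf D\subset\Lambda_\delta(X)\subset W(X)+\delta\mathbf D\qquad(\delta\ge0).\tag{2.1}$$

A matrix is *stable* if $\alpha(X)<0$, and $\beta(X)$ denotes its distance to the matrices that are not stable. For $\epsilon>0$ we have (see [9, section 3])
$$\alpha_\epsilon(X)\le0\iff\beta(X)\ge\epsilon\iff X\text{ is stable and }\sigma_{\min}(X-ibI)\ge\epsilon\text{ for all }b\in\mathbf R.\tag{2.2}$$
The functions $\alpha_\epsilon$, $\beta$, and $\omega$ are continuous. They and the norm are unchanged if $X$ is replaced by its *realification*, the usual real matrix of twice the size, which is unitarily similar to $X\oplus\overline X$.

A complex number or matrix is *rational* if its real and imaginary parts are. A *feasible set* is a nonempty set
$$F=\Big\{A_0+\sum_jx_jA_j:x\in\Pi\Big\},$$
where the $A_j$ are rational matrices and $\Pi$ is a real polyhedron given by rational inequalities. These data are the input. The parameters $\epsilon,\delta,\eta$ are always fixed constants, and running times may depend on them.

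We say it is *NP-hard to distinguish* (a) from (b) if a polynomial-time map sends the positive instances of an NP-complete problem to inputs satisfying (a), and the negative instances to inputs satisfying (b).

We need one algorithmic fact. Let $f$ be the maximum of finitely many fixed functions $X\mapsto\omega(cX)-b$, with $c\in\mathbf C$ and $b\in\mathbf R$ rational. Since $f$ is convex, it can be minimized to within $\eta$, in polynomial time, over the intersection of $F$ with a rational box [12, section 4.3].

## 3. Related ideas

The analysis in [9] is local: it establishes Lipschitz continuity and regularity of $\alpha_\epsilon$ near nonderogatory matrices for small $\epsilon$. Gürbüzbalaban and Overton [13] later proved Lipschitz continuity everywhere. Numerical minimization is developed in [2], for example, and the discrete-time quantities $\rho_\epsilon$ and $w$ are studied in [18].

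Blondel and Tsitsiklis [7] proved NP-hardness of several stabilization problems, including bounded and simultaneous static output feedback. NP-hardness of unconstrained static output feedback for one plant was established recently [17, 1, 5, 16]. These theorems concern the existence of a stabilizing gain. To our knowledge, no earlier result determines the stability margin, relative to the norm, at which hardness disappears. Our feasible sets are more general than the families $A+BKC$ arising from one plant, and we make no claim about a threshold for those families.

Optimality of a convex relaxation is a familiar theme in approximation theory for combinatorial problems. Raghavendra's theorem [20] assumes the Unique Games Conjecture, while the geometric results of [14, 8] use probabilistically checkable proofs to construct subspaces playing a role like ours. Our reduction is elementary. It uses the lifting of Sherali and Adams [21], with signed weights, and a conditioning argument in the spirit of [4]. Barto and Kozik [6] showed that liftings to partial assignments can create gaps without probabilistically checkable proofs.

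The analytic part uses the characteristic function of Sz.-Nagy and Foias [22]. For contractions with rank-one defect, the link between supporting lines of the numerical range and the argument of a Blaschke product belongs to the Poncelet theory of Gau and Wu [11] and Mirman [19]. We combine a matrix form of that link with a comparison function adapted to (2.2).

## 4. Sign vectors in affine subspaces

All our hardness results come from the following lemma.

**Lemma 4.1 (sign vectors).** *Fix $\eta\in(0,1)$. For rational affine subspaces $L\subset\mathbf R^m$ meeting $[-1,1]^m$, it is NP-hard to distinguish the following cases:*

(a) *$L$ contains a point of $\{-1,1\}^m$;*

(b) *every $x\in L$ has a coordinate with $|x_j|\le\eta$ or $|x_j|\ge1/\eta$.*

*Proof.* We reduce from the following NP-complete problem [10, problem LO4]. Given a list of triples $\{i,j,k\}\subset\{1,\dots,p\}$, is there $b\in\{0,1\}^p$ with $b_i+b_j+b_k=1$ for every listed triple?

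Let $q=\lceil3/\eta^2\rceil$. A *cell* is a subset of $\{0,1\}^p$ obtained by fixing at most $q$ coordinates. For a cell $C$, put $C^i=\{b\in C:b_i=1\}$. Introduce a real unknown $y(C)$ for each cell, and set $y(\emptyset)=0$. Impose $y(\{0,1\}^p)=1$ and, for every cell with fewer than $q$ fixed coordinates,
$$y(C^i)+y(C\setminus C^i)=y(C)\quad\text{for all }i,\tag{4.1}$$
$$y(C^i)+y(C^j)+y(C^k)=y(C)\quad\text{for all listed triples}.\tag{4.2}$$

To *split* $C$ is to replace it by $C^i$ and $C\setminus C^i$, for a coordinate $i$ not fixed in $C$. For every partition obtainable from $\{0,1\}^p$ by at most $q$ splits, and every choice of signs for its cells, form the sum $\sum_C\pm y(C)$. These sums are the coordinates of $x$. Let $L$ be the set of vectors $x$ arising from solutions $y$. Since $q$ is fixed, the construction takes polynomial time.

If the instance has a solution $b$, let $y(C)$ be $1$ when $b\in C$ and $0$ otherwise. The equations hold and every coordinate of $x$ is $\pm1$, which gives (a).

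Suppose there is no solution, and let $y$ satisfy the equations. Consider a cell $C$ with fewer than $q$ fixed coordinates and $y(C)\ne0$, and put $t_i=y(C^i)/y(C)$. If every $t_i$ were at distance less than $1/3$ from $\{0,1\}$, then by (4.2) rounding would solve the instance. So some $i$ has $|t_i|\ge1/3$ and $|1-t_i|\ge1/3$. This coordinate is not fixed in $C$. By (4.1), splitting along it produces two cells on which $|y|\ge|y(C)|/3$.

Start from the trivial partition, and split cells with $|y(C)|>\eta$ in this way until none remains or $q$ splits have been made. Throughout, every cell has $|y(C)|\ge\eta/3$.

If $q$ splits are made, then $\sum_C|y(C)|\ge(q+1)\eta/3>1/\eta$, and this sum is a coordinate of $x$. Otherwise every cell has $|y(C)|\le\eta$. Choosing each sign in turn to oppose the current partial sum then gives a coordinate of modulus at most $\eta$. Hence (b) holds.

Finally, linear programming detects whether $L$ misses $[-1,1]^m$. In that event the instance is negative, and we output $L=\{0\}\subset\mathbf R$ instead. ∎

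## 5. Optimality of the numerical range

Every point of $W(A)$ is an eigenvalue of the average of two matrices unitarily similar to $A$. Lemma 4.1 says that such averages are hard to avoid.

**Theorem 5.1 (numerical range barrier).** *Fix a rational matrix $A\in\mathbf M^n$, a nonzero rational vector $u$, and $\eta>0$. Let $\lambda=u^*Au/u^*u$.*

(i) *It is NP-hard to distinguish polytopes containing a matrix unitarily similar to a direct sum of copies of $A$ from polytopes in which every member has an eigenvalue within $\eta$ of $\lambda$. All members may be taken to have norm at most $\|A\|$, and to be real if $A$ and $u$ are.*

(ii) *Let $A$ and $u$ be real, and fix real rationals $c$ and $c'>0$. It is NP-hard to distinguish real affine subspaces containing a matrix unitarily similar to a direct sum of copies of $A$ and of the scalars $c\pm c'$ from those in which every member has $\alpha\ge\lambda-\eta$.*

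*Proof.* Let $R=2uu^*/u^*u-I$, a unitary involution, and put
$$A(t)=\frac{1+t}2A+\frac{1-t}2RAR.$$
The matrices $A(\pm1)$ are unitarily similar to $A$, and $\|A(t)\|\le\|A\|$ for $|t|\le1$. Moreover,
$$A(0)u=\tfrac12(I+R)Au=\lambda u.$$
Choose $\eta'\in(0,1)$ so that every matrix within $\eta'$ of some $A(t)$ with $|t|\le\eta'$ has an eigenvalue within $\eta$ of $\lambda$. For (ii), require also $c+c'/\eta'\ge\lambda$. Apply Lemma 4.1 with $\eta'$. The required families are
$$\Big\{\bigoplus_jA(x_j):x\in L\cap[-1,1]^m\Big\}$$
for (i), and
$$\Big\{\bigoplus_j\big(A(x_j)\oplus(c+c'x_j)\oplus(c-c'x_j)\big):x\in L\Big\}$$
for (ii). ∎

The corresponding search problems are also hard. A member violating the second alternative has a parameter vector with $\eta'<|x_j|<1/\eta'$ for all $j$. This condition is easy to check, and it certifies that the original instance is positive.

The matching algorithm is convex optimization.

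**Lemma 5.2 (convex relaxation).** *Fix a compact convex set $W\subset\mathbf C$ and $\eta>0$. Given a feasible set containing a matrix whose numerical range lies in $W$, one can find in polynomial time a member $X$ with $W(X)\subset W+\eta\mathbf D$.*

*Proof.* Choose a rational polygon $\{z:\operatorname{Re}(c_kz)\le b_k\text{ for all }k\}$ that lies in $W+\eta\mathbf D$ and contains $W$ in its interior. At the promised matrix, $f(X)=\max_k(\omega(c_kX)-b_k)$ is at most a fixed negative constant. The entries of that matrix lie in a fixed box, because $\|X\|\le2w(X)$. Approximate minimization therefore finds a member with $f(X)\le0$. ∎

**Theorem 5.3 (dichotomy).** *Let $\mathcal C$ be a nonempty, norm-bounded class of square matrices, closed under direct sums and unitary similarity, in which rational matrices are dense. Let $W_{\mathcal C}$ be the closure of $\bigcup_{A\in\mathcal C}W(A)$. Fix $\Omega\subset\mathbf C$ and $\delta\ge0$, and consider the following problem: given a feasible set $F$ that meets $\mathcal C$, find $X\in F$ with $\Lambda_\delta(X)\subset\Omega$.*

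(i) *If $W_{\mathcal C}+\delta\mathbf D\subset\operatorname{int}\Omega$, the problem is solvable in polynomial time.*

(ii) *If $W_{\mathcal C}+\delta\mathbf D\not\subset\operatorname{cl}\Omega$, the problem is NP-hard.*

*Proof.* The set $W_{\mathcal C}$ is compact. It is convex because $W(A\oplus B)$ is the convex hull of $W(A)\cup W(B)$. So (i) follows from Lemma 5.2 and (2.1).

For (ii), density gives a rational $A\in\mathcal C$, a rational $u\neq0$, and $z\in\delta\mathbf D$ with $u^*Au/u^*u+z\notin\operatorname{cl}\Omega$. Apply Theorem 5.1(i) with small $\eta$, and use the first inclusion in (2.1). ∎

We now return to minimizing $\alpha_\epsilon$. Define
$$\gamma(\epsilon)=\sup\{\omega(X)+\epsilon-\alpha_\epsilon(X):X\in\mathbf M^n,\ \|X\|\le1,\ n\ge1\}.$$

**Theorem 5.4 (the limiting problem is optimal).** *Fix $\epsilon,\eta>0$. On polytopes of contractions, minimizing $\omega$ yields in polynomial time a minimizer of $\alpha_\epsilon$ with additive error at most $\gamma(\epsilon)+\eta$. Achieving error $\gamma(\epsilon)-\eta$ is NP-hard. Furthermore,*
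$$\gamma(\epsilon)\ge\frac{\epsilon}{2(1+\epsilon)^2}\quad(\epsilon>0),\qquad\gamma(\epsilon)\le\epsilon-\sqrt{\epsilon^2-1}\quad(\epsilon\ge1),$$
*so $\gamma(\epsilon)\sim1/(2\epsilon)$ as $\epsilon\to\infty$.*

*Proof.* If $\hat X$ minimizes $\omega$ to within $\eta$, then every feasible $X$ satisfies
$$\alpha_\epsilon(\hat X)\le\omega(\hat X)+\epsilon\le\omega(X)+\epsilon+\eta\le\alpha_\epsilon(X)+\gamma(\epsilon)+\eta.$$
For hardness, choose a rational contraction $A$ and a rational $u$ with $\lambda+\epsilon-\alpha_\epsilon(A)>\gamma(\epsilon)-\eta/2$. Apply Theorem 5.1(i) with $\eta/2$. In the first case the optimal value is at most $\alpha_\epsilon(A)$. In the second it is at least $\operatorname{Re}\lambda+\epsilon-\eta/2$, by (2.1). Realification lets us take $A$, $u$, and $\lambda$ real, so the two values differ by more than $\gamma(\epsilon)-\eta$.

The upper bound follows the calculation in [9, Lemma 4.6]. For a contraction $X$, a unit vector $u$, and $z=u^*Xu+\sqrt{\epsilon^2-1}$,
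$$\|(X-zI)u\|^2=\|Xu\|^2-|u^*Xu|^2+\epsilon^2-1\le\epsilon^2.$$
Thus $\alpha_\epsilon(X)\ge\omega(X)+\sqrt{\epsilon^2-1}$.

For the lower bound, take $q\in(0,1)$ and
$$A_q=\begin{bmatrix}0&1\\-q^2&0\end{bmatrix},\qquad S=\begin{bmatrix}q^2&0\\0&1\end{bmatrix}.$$
Then $\|A_q\|=1$, $\omega(A_q)=(1-q^2)/2$, and $SA_q$ is skew-symmetric. For $\operatorname{Re}z>0$ and unit $u$, the Kantorovich inequality gives
$$\|(zI-A_q)u\|\,\|Su\|\ge(\operatorname{Re}z)\,u^*Su\ge(\operatorname{Re}z)\frac{2q}{1+q^2}\|Su\|.$$
Hence $\alpha_\epsilon(A_q)\le\epsilon(1+q^2)/(2q)$. Setting $q=\epsilon/(1+\epsilon)$ gives the bound. ∎

The condition $\|e^{tX}\|\le e^{-ct}$ for all $t\ge0$ is the convex constraint $\omega(X)\le-c$. Allowing any overshoot destroys tractability.

**Corollary 5.5 (transient peaks).** *For every $M>1$ there is $c>0$ such that it is NP-hard to distinguish polytopes containing a matrix with $\|e^{tX}\|\le Me^{-ct}$ for all $t\ge0$ from polytopes containing no stable matrix.*

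*Proof.* Choose a rational $q\in(1/M,1)$. The flow $e^{tA_q}$ preserves $u^*Su$, so its norm is at most $1/q$. Apply Theorem 5.1(i) to $A_q-cI$ with $c=(1-q^2)/4$ and $u=(1,1)^T$, for which $\lambda=c>0$. ∎

## 6. An extremal function

To use the barrier we need the largest numerical abscissa of a contraction with $\beta\ge\epsilon$. This section constructs the function that determines it.

Fix $\epsilon\in(0,1)$. Let $p_\epsilon=\arccos\epsilon$ and $\Gamma=\{-e^{ip}:|p|\le p_\epsilon\}$, and define
$$\theta(z)=\exp\left(-\frac1\pi\int_{-p_\epsilon}^{p_\epsilon}\frac{e^{ip}-z}{e^{ip}+z}\operatorname{arcosh}\Big(\frac{\cos p}\epsilon\Big)dp\right).\tag{6.1}$$
This function is analytic and zero-free on $\mathbf C\setminus\Gamma$. It satisfies $\theta(\bar z)=\overline{\theta(z)}$, and $|\theta|<1$ in the open disk.

At $z=e^{it}$ the kernel in (6.1) equals $-i\tan((t-p)/2)$. For $|t|<\pi-p_\epsilon$ we therefore have $e^{it}\theta(e^{it})=e^{i\Psi(t)}$, where $\Psi$ is odd and strictly increasing. Pairing $p$ with $-p$ gives
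$$\Psi(t)=t+\frac{2\sin t}{\pi}\int_0^{p_\epsilon}\frac{\operatorname{arcosh}(\epsilon^{-1}\cos p)}{\cos t+\cos p}\,dp.\tag{6.2}$$

**Lemma 6.1 (functional equation).** *On the domain $O=\{y:iy\notin\Gamma,\ -iy\notin\Gamma\}$, the function $g(y)=\theta(iy)\theta(-iy)$ satisfies*
$$\epsilon^2\big(1-y^2g(y)\big)^2=(1-y^2)^2g(y).\tag{6.3}$$
*Consequently,*
$$\frac{|\theta(iy)|\,(1-y^2)}{1-y^2|\theta(iy)|^2}=\epsilon\qquad(-1<y<1),\tag{6.4}$$
$$\Psi\big(\tfrac\pi2+\tau\big)-\Psi\big(\tfrac\pi2-\tau\big)=2\arcsin\frac{\sin\tau}{\epsilon}\qquad(0\le\tau<\arcsin\epsilon).\tag{6.5}$$

*Proof.* The map $J(z)=(z+z^{-1})/2$ takes the open disk conformally onto the Riemann sphere minus $[-1,1]$. So $J(f(z))=J(z)/\epsilon$ defines a univalent self-map $f$ of the open disk with $f(0)=0$. The function $r(z)=f(z)/z$ has no zeros, satisfies $r(0)=\epsilon$, and obeys
$$\epsilon\big(1+z^2r(z)^2\big)=(1+z^2)\,r(z).$$
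The harmonic function $\log|r|$ extends continuously to the circle. Its value at $e^{it}$ is $-\operatorname{arcosh}(|\cos t|/\epsilon)$ when $|\cos t|\ge\epsilon$, and zero otherwise. Poisson's formula gives $|r(z)|^2=|\theta(z)\theta(-z)|$, and comparing values at zero gives $r(z)^2=\theta(z)\theta(-z)$. This proves (6.3) in the disk, and hence on the connected set $O$.

For real $y$ we have $g(y)=|\theta(iy)|^2$, which gives (6.4). For $y=e^{i\tau}$ we have $y^2g(y)=e^{2i\chi}$, where $2\chi$ is the left side of (6.5). Taking moduli in (6.3) gives $\epsilon|\sin\chi|=\sin\tau<\epsilon$. Since $\chi$ is continuous, nonnegative, and zero at $\tau=0$, (6.5) follows. ∎

By (6.5), $\Psi(t)\to\pi+\Psi(p_\epsilon)>\pi$ as $t\uparrow\pi-p_\epsilon$. This justifies the next definition.

**Definition 6.2.** *Let $\varphi_\epsilon$ be the unique solution of $\Psi(\varphi_\epsilon)=\pi$ in $(0,\pi-p_\epsilon)$, and put $\psi(\epsilon)=\cos\varphi_\epsilon$.*

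**Proposition 6.3 (sign change).** *The function $\psi$ is continuous on $(0,1)$. Equation (1.1) has a unique solution $\kappa\in(0,1)$, and $\psi$ is positive on $(0,\kappa)$ and negative on $(\kappa,1)$.*

*Proof.* Continuity holds because (6.2) is jointly continuous in $(\epsilon,t)$ and strictly increasing in $t$. The sign of $\psi(\epsilon)$ is that of $\Psi(\pi/2)-\pi$. Insert
$$\frac{\operatorname{arcosh}(\epsilon^{-1}\cos p)}{\cos p}=\int_\epsilon^{\cos p}\frac{dt}{t\sqrt{\cos^2p-t^2}}$$
in the formula for $\Psi(\pi/2)$, exchange the integrals, and substitute $\sin p=\sqrt{1-t^2}\sin s$. The result is
$$\Psi(\pi/2)=\frac\pi2+\frac2\pi\int_\epsilon^1\mathbf K\big(\sqrt{1-t^2}\big)\frac{dt}t.$$
The last integral decreases strictly from $+\infty$ to $0$ as $\epsilon$ runs through $(0,1)$. ∎

## 7. Initial growth and the distance to instability

**Theorem 7.1 (sharp growth bound).** *Let $\epsilon\in(0,1)$.*

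(i) *Every contraction $X$ with $\beta(X)\ge\epsilon$ satisfies $\omega(X)\le\psi(\epsilon)$.*

(ii) *For every $\eta>0$ there is a real rational contraction $A$ with $\beta(A)>\epsilon$ and $\omega(A)>\psi(\epsilon)-\eta$.*

*In particular, $\beta(X)>\kappa\|X\|$ implies that $X+X^*$ is negative definite, and $\kappa$ is the smallest constant for which this holds in all dimensions.*

Both parts use the matrices
$$N(z,\nu)=(I-zX^*)(I-\nu X),\qquad P(z,\nu)=(\nu I-X^*)(zI-X).$$
Expanding the products gives
$$N(z,\nu)-P(z,\nu)=(1-z\nu)(I-X^*X),\tag{7.1}$$
$$z^2P(z,z)-N(z,z)=z(z^2-1)\big((z+z^{-1})I-X-X^*\big).\tag{7.2}$$
For complex $c,y$ with $cy^2\ne1$, it also gives
$$P(iy,-iy)-cN(iy,-iy)=(1-cy^2)\big((X^*+ibI)(X-ibI)-s^2I\big),\tag{7.3}$$
where
$$b=\frac{y(1-c)}{1-cy^2},\qquad s^2=\frac{c(1-y^2)^2}{(1-cy^2)^2}.$$

We also need a standard property of unitary matrices. Say that a unitary matrix *has phases in* $[a,b]$ if each of its eigenvalues equals $e^{it}$ for some $t\in[a,b]$.

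**Lemma 7.2 (adding phases).** *If $V_j$ has phases in $[a_j,b_j]$, then $\prod V_j$ has phases in $[\sum a_j,\sum b_j]$. If a smooth unitary path satisfies $U'=iUH$ with $a(t)I\preceq H(t)\preceq b(t)I$, where $a$ and $b$ are continuous, then $U(t_0)^*U(t_1)$ has phases in $[\int_{t_0}^{t_1}a,\int_{t_0}^{t_1}b]$ for $t_0\le t_1$.*

*Proof.* Multiplying by unimodular scalars, we may assume that all the intervals are symmetric about zero. A unitary matrix has phases in $[-b,b]$ exactly when it moves each unit vector a geodesic distance at most $b$ on the unit sphere. The first claim now follows from the triangle inequality. The second follows because $U(t)u$ has speed at most $b(t)$ for each unit vector $u$. ∎

*Proof of Theorem 7.1(i).* We may assume $\|X\|<1$. The general case follows by considering $tX$ as $t\uparrow1$, since $\psi$ is continuous.

Let $\Delta=(I-X^*X)^{1/2}$. The characteristic function
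$$\Theta(z)=-X+z(I-XX^*)^{1/2}(I-zX^*)^{-1}\Delta$$
is analytic near $\mathbf D$ and satisfies the standard identity [22, Chapter VI]
$$I-\Theta(\bar\nu)^*\Theta(z)=(1-z\nu)\,\Delta N(z,\nu)^{-1}\Delta\qquad(z,\nu\in\mathbf D).\tag{7.4}$$
So $\Theta$ is contractive on $\mathbf D$ and unitary on the circle. By (7.1),
$$\Delta\,\Theta(\bar\nu)^*\Theta(z)\,\Delta^{-1}=P(z,\nu)N(z,\nu)^{-1}.\tag{7.5}$$
In particular, $\Theta(z)$ is invertible for $z\in\mathbf D\setminus\Lambda(X)$.

Put $U(t)=e^{it}\Theta(e^{it})$. Suppose $\varphi\in(0,\pi)$ and $\cos\varphi$ is an eigenvalue of $(X+X^*)/2$. Then (7.2) and (7.5), with $z=\nu=e^{i\varphi}$, show that $1$ is an eigenvalue of $U(-\varphi)^*U(\varphi)$. Since $\omega(X)<1$, it suffices to exclude this for $0<\varphi<\varphi_\epsilon$. We do so by bounding how far $U$ can turn.

Differentiating (7.4) in $z$ at $z=\bar\nu=e^{it}$ gives $U'=iUH$, where
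$$H(t)=I+Q(e^{it}),\qquad Q(z)=\Delta N(z,\bar z)^{-1}\Delta\succeq0.$$

*Step 1: the right semicircle.* Let $y\in(-1,1)$ and $r=\sigma_{\min}(\Theta(iy))$. By (7.5), and (7.3) with $c=r^2$, the number $r(1-y^2)/(1-r^2y^2)$ is a singular value of $X-ibI$ for some real $b$. By (2.2) it is at least $\epsilon$. This expression is strictly increasing in $r\in[0,1]$, so (6.4) gives $r\ge|\theta(iy)|$.

Since $X$ is stable, $\theta\Theta^{-1}$ is analytic near the closed right half-disk. Its norm is at most one on the diameter and equals one on the semicircle. The maximum principle gives $\sigma_{\min}(\Theta)\ge|\theta|$ throughout the half-disk. There, by (7.4),
$$\|Q(z)\|=\frac{1-\sigma_{\min}^2(\Theta(z))}{1-|z|^2}\le\frac{1-|\theta(z)|^2}{1-|z|^2}.$$
As $z\to e^{it}$ radially, the right side tends to $\Psi'(t)-1$ by the Cauchy–Riemann equations. Thus $I\preceq H(t)\preceq\Psi'(t)I$ for $|t|\le\pi/2$. By Lemma 7.2,
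$$U(-\varphi)^*U(\varphi)\text{ has phases in }[2\varphi,2\Psi(\varphi)]\qquad(0<\varphi\le\pi/2).\tag{7.6}$$

*Step 2: arcs about $\pm i$.* Let $t_0=\pm\pi/2$, and put
$$V(\tau)=U(t_0-\tau)^*U(t_0+\tau)\qquad(0\le\tau<\arcsin\epsilon).$$
With $y=\pm e^{i\tau}$, (7.5) shows that $V(\tau)$ is similar to $y^2P(iy,-iy)N(iy,-iy)^{-1}$. If $e^{2i\chi}\ne1$ is an eigenvalue, apply (7.3) with $cy^2=e^{2i\chi}$. In this case
$$b=\pm\frac{\sin(\chi-\tau)}{\sin\chi}\in\mathbf R,\qquad s^2=\frac{\sin^2\tau}{\sin^2\chi},$$
and (2.2) yields
$$|\sin\chi|\le\frac{\sin\tau}\epsilon<1.\tag{7.7}$$

In particular, $-1$ is never an eigenvalue of $V(\tau)$. Take each $\chi$ in $(-\pi/2,\pi/2)$. The Hermitian matrix $T=i(I-V)(I+V)^{-1}$ then has eigenvalues $\tan\chi$. We have $V'=iV\tilde H$, where
$$\tilde H=V^*H(t_0-\tau)V+H(t_0+\tau)\succ0.$$
Therefore $T'=2(I+V^*)^{-1}\tilde H(I+V)^{-1}\succ0$. Since $T(0)=0$, every $\chi$ is positive when $\tau>0$. Together with (7.7) and (6.5), this shows that for each such $\tau$ there is $a>0$ for which
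$$V(\tau)\text{ has phases in }\big[a,\ \Psi(\tfrac\pi2+\tau)-\Psi(\tfrac\pi2-\tau)\big].\tag{7.8}$$

*Step 3: combining the arcs.* Let $0<\varphi<\varphi_\epsilon$, so that $2\Psi(\varphi)<2\pi$. If $\varphi\le\pi/2$, then (7.6) excludes the eigenvalue $1$. Otherwise $\varphi=\pi/2+\tau$ with $0<\tau<\arcsin\epsilon$. Put $\varphi'=\pi/2-\tau$ and factor
$$U(-\varphi)^*U(\varphi)=\big[U(-\varphi)^*U(-\varphi')\big]\big[U(-\varphi')^*U(\varphi')\big]\big[U(\varphi')^*U(\varphi)\big].$$
Apply (7.8) to the outer factors and (7.6) to the middle one. By Lemma 7.2, the product has phases in an interval with positive left endpoint and right endpoint
$$2\big(\Psi(\varphi)-\Psi(\varphi')\big)+2\Psi(\varphi')=2\Psi(\varphi)<2\pi.$$
Again $1$ is not an eigenvalue. ∎

For sharpness, we approximate $\theta$ by finite Blaschke products.

*Proof of Theorem 7.1(ii).* Fix $0<\epsilon'<\epsilon$. We construct contractions $X_n$ such that
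$$\liminf\omega(X_n)\ge\psi(\epsilon),\qquad\beta(X_n)>\epsilon'\text{ for large }n.\tag{7.9}$$
This suffices. Indeed, apply (7.9) with $(\epsilon',\epsilon)$ replaced by $(\epsilon,\epsilon_1)$, where $\epsilon_1$ is slightly larger than $\epsilon$, and use the continuity of $\psi$. Then realify, shrink slightly, and approximate by a real rational matrix.

*Construction.* Write (6.1) as
$$\theta(z)=\exp\Big(-\int_\Gamma\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)\Big),$$
where $\mu$ is a positive, conjugation-invariant measure of total mass $m$. For even $n>m$, choose $\zeta_1,\dots,\zeta_n\in\Gamma$ in conjugate pairs so that $(m/n)\sum_k\delta_{\zeta_k}\to\mu$ weakly. Put
$$\lambda_k=\Big(1-\frac mn\Big)\zeta_k,\qquad B_n(z)=\prod_{k=1}^n\frac{z-\lambda_k}{1-\bar\lambda_kz}.$$
Uniformly on compact subsets of $\mathbf C\setminus\Gamma$,
$$-\bar\zeta_k\frac{z-\lambda_k}{1-\bar\lambda_kz}=1-\frac mn\,\frac{\zeta_k+z}{\zeta_k-z}+O(n^{-2}).$$
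Since $\prod_k(-\bar\zeta_k)=1$, it follows that $B_n\to\theta$ locally uniformly on $\mathbf C\setminus\Gamma$.

Horn's theorem [15] states that eigenvalues and singular values can be prescribed together whenever the decreasingly ordered partial products of the eigenvalue moduli are bounded by those of the singular values, with equality for the full products. So there is $X_n\in\mathbf M^n$ with eigenvalues $\lambda_k$ and singular values $1,\dots,1,\prod|\lambda_k|$. It is a stable contraction, and $I-X_n^*X_n=vv^*$ for some vector $v$. Taking determinants in (7.1), and using the conjugate symmetry of the $\lambda_k$, gives
$$B_n(z)B_n(\nu)=\frac{\det P(z,\nu)}{\det N(z,\nu)}=1-(1-z\nu)\,v^*N(z,\nu)^{-1}v.\tag{7.10}$$

*The numerical abscissa.* Near $t=\varphi_\epsilon$, the unimodular functions $e^{it}B_n(e^{it})$ converge uniformly to $e^{i\Psi(t)}$, and $\Psi$ increases strictly through $\pi$. Hence there are $t_n\to\varphi_\epsilon$ such that $zB_n(z)=-1$ at $z=e^{it_n}$. At this point, with $\nu=z$, (7.1) and (7.10) give
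$$z^2P-N=(z^2-1)(N+z^2vv^*),\qquad\frac{\det(N+z^2vv^*)}{\det N}=\frac{1-z^2B_n(z)^2}{1-z^2}=0.$$
By (7.2), $\cos t_n$ is an eigenvalue of $(X_n+X_n^*)/2$. This proves the first half of (7.9).

*The distance to instability.* Define
$$h_n(y)=v^*N(iy,-iy)^{-1}v,\qquad g_n(y)=B_n(iy)B_n(-iy),\qquad k_n(y)=1+y^2h_n(y).$$
By (7.10),
$$g_n=1-(1-y^2)h_n=k_n-h_n,\qquad k_n=\frac{1-y^2g_n}{1-y^2}.$$
We have $g_n\to g$ locally uniformly on $O$. The singularities of the last quotient at $\pm1$ are removable, so by the maximum principle $k_n$ also converges locally uniformly on $O$. By (6.3), its limit $k$ satisfies $\epsilon^2k^2=g$, and so has no zeros. Consequently,
$$g_n/k_n^2\to\epsilon^2\quad\text{uniformly on }E=[-1,1]\cup\{y:|y|=1,\ |\operatorname{Im}y|\le\epsilon'\},\tag{7.11}$$
because $E$ is a compact subset of $O$.

Let $n$ be large, and suppose $s=\sigma_{\min}(X_n-ibI)\le\epsilon'$ for some real $b$. We show that $s^2=g_n(y)/k_n(y)^2$ for some $y\in E$, which contradicts (7.11).

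If $b=0$, take $y=0$, since $s^2=1-\|v\|^2=g_n(0)$ and $k_n(0)=1$. Otherwise choose $y\in\mathbf D$ with
$$b(y+y^{-1})=1+b^2-s^2.$$
Either $y$ is real, or $|y|=1$ and
$$|\operatorname{Re}y|=\frac{1+b^2-s^2}{2|b|}\ge\sqrt{1-s^2}.$$
In both cases $y\in E$. The matrix
$$(X_n-ibI)^*(X_n-ibI)-s^2I=\frac by\,N(iy,-iy)-(1-by)\,vv^*$$
is singular. Hence $b=y(1-by)h_n(y)$, that is, $b=yh_n(y)/k_n(y)$. Therefore
$$s^2=(1-by)\Big(1-\frac by\Big)=\frac{k_n(y)-h_n(y)}{k_n(y)^2}=\frac{g_n(y)}{k_n(y)^2}.$$
This contradiction shows that $\beta(X_n)>\epsilon'$ for large $n$. ∎

## 8. The thresholds

We can now prove the main result. Call a feasible set *$\epsilon$-robust* if it contains a contraction $X$ with $\alpha_\epsilon(X)\le0$.

**Theorem 8.1 (continuous time).** *Fix $\epsilon\in(0,1)$ and $\eta>0$.*

(i) *Given an $\epsilon$-robust feasible set, one can find in polynomial time a member $X$ with $\omega(X)\le\psi(\epsilon)+\eta$. This member satisfies $\alpha_\delta(X)\le\psi(\epsilon)+\delta+\eta$ for all $\delta\ge0$.*

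(ii) *It is NP-hard to distinguish $\epsilon$-robust feasible sets from those in which every member satisfies $\alpha_\delta(X)\ge\psi(\epsilon)+\delta-\eta$ for all $\delta\ge0$. This holds for polytopes of real contractions, and also for affine subspaces of real matrices.*

*In particular, finding a stable member of an $\epsilon$-robust feasible set takes polynomial time if $\epsilon>\kappa$, and is NP-hard if $\epsilon<\kappa$.*

*Proof.* For (i), minimize $\omega$ over the members whose entries have real and imaginary parts in $[-1,1]$. Then use Theorem 7.1(i) and (2.1).

For (ii), Theorem 7.1(ii) supplies a real rational contraction $A$ with $\beta(A)>\epsilon$, and a real rational vector $u$ with $\lambda>\psi(\epsilon)-\eta/2$. Choose $c\pm c'\in[-1,-\epsilon]$. Any direct sum of copies of $A$ and of these scalars is a contraction with $\alpha_\epsilon\le0$. Apply Theorem 5.1 with $\eta/2$, and then (2.1).

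The last assertion follows from Proposition 6.3. ∎

In discrete time, stability means $\rho(X)<1$, and a margin $\epsilon$ means $\rho_\epsilon(X)\le1$. The extremal problem is much simpler here. Its solution can also be extracted from the theory of operator radii ([22, Chapter I] and [3]); we give a direct proof.

**Lemma 8.2 (numerical radius).** *If $\epsilon\in(0,1)$ and $\rho_\epsilon(X)\le1$, then $w(X)\le(1-\epsilon^2)/(2\epsilon)$.*

*Proof.* The function $f(z)=\epsilon(I-zX)^{-1}$ is analytic near $\mathbf D$. It is contractive on the circle, and hence on $\mathbf D$. So is its Möbius transform
$$(f(z)-\epsilon I)(I-\epsilon f(z))^{-1}=\epsilon zX\big((1-\epsilon^2)I-zX\big)^{-1}.$$
By the Schwarz lemma, this transform has norm at most $|z|$. For $|z|=\epsilon$ and unit $u$, we obtain $\|zXu\|\le\|(1-\epsilon^2)u-zXu\|$. Squaring gives $2\operatorname{Re}(z\,u^*Xu)\le1-\epsilon^2$, and the argument of $z$ is arbitrary. ∎

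**Theorem 8.3 (discrete time).** *Fix $\epsilon\in(0,1)$ and $\eta>0$, and let $r=(1-\epsilon^2)/(2\epsilon)$. Given a feasible set containing a matrix with $\rho_\epsilon\le1$, one can find in polynomial time a member with $w\le r+\eta$. It is NP-hard to distinguish such sets from those in which every member has $\rho\ge r-\eta$, even for real affine subspaces.*

*In particular, finding a member with $\rho<1$ takes polynomial time if $\epsilon>\sqrt2-1$, and is NP-hard if $\epsilon<\sqrt2-1$.*

*Proof.* The algorithm follows from Lemmas 8.2 and 5.2. For hardness, take
$$A=\begin{bmatrix}0&a\\0&0\end{bmatrix},\qquad u=\begin{bmatrix}1\\1\end{bmatrix},$$
with $a$ rational and slightly less than $2r$. Then $\rho_\epsilon(A)=\sqrt{\epsilon^2+a\epsilon}<1$ and $\lambda=a/2$. Apply Theorem 5.1(ii) with $\eta/2$, $c=0$, and $0<c'\le1-\epsilon$. Finally, $r$ decreases with $\epsilon$ and equals $1$ at $\epsilon=\sqrt2-1$. ∎

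The same constants govern one of the feedback problems in [7]. For real rational plants $(A_j,B_j,C_j)$, the matrices $\bigoplus_j(A_j+B_jKC_j)$ form an affine family as the real gain $K$ varies. So the algorithms above apply, and it remains to prove hardness.

**Corollary 8.4 (simultaneous output feedback).** *Fix $\epsilon\in(0,\kappa)$. It is NP-hard to distinguish lists of plants for which some $K$ makes every $A_j+B_jKC_j$ a contraction with $\alpha_\epsilon\le0$ from lists with no common stabilizing gain. The plant orders may be bounded in terms of $\epsilon$.*

*In discrete time the same holds for $\epsilon\in(0,\sqrt2-1)$, with the condition $\rho_\epsilon\le1$ on the closed loops and with plants of order at most two.*

*Proof.* Take the $n\times n$ matrix $A$ and the data $u,c,c'$ from the proof of Theorem 8.1 or 8.3, with $\eta$ so small that $\lambda-\eta>0$ or $\lambda-\eta>1$, respectively. Take $A(t)$, $\eta'$, and $L$ from the proof of Theorem 5.1. Write $A(t)=A(0)+tZ$ and $L=\{x^0+Gy:y\in\mathbf R^d\}$.

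Let the gain be $K=[K_1\ \cdots\ K_d]$, with $n\times n$ blocks. Put $y_i=(K_i)_{11}$ and $x=x^0+Gy$. Use the closed loops
$$A(0)+Z\Big(x_j^0I+\sum_iG_{ji}K_i\Big),\qquad c\pm c'x_j,\qquad c\pm M\ell(K).$$
Here $M>0$, and $\ell$ ranges over the forms $e_k^TK_ie_l$ with $k\ne l$ and the forms $(e_1+e_k)^TK_i(e_1-e_k)$. Each closed loop has the required shape $A_j+B_jKC_j$.

If $L$ contains a sign vector $x^0+Gy$, set $K_i=y_iI$. Every $\ell(K)$ vanishes, and all closed loops have the promised margin.

Suppose instead that case (b) of Lemma 4.1 holds and that the loops of the third kind are stable. Then $|\ell(K)|\le2/M$ for all $\ell$, so $\|K_i-y_iI\|\le6n/M$. For a suitable $M$ of polynomial bit length, the $j$th loop of the first kind is therefore within $\eta'$ of $A(x_j)$. Some coordinate has $|x_j|\le\eta'$ or $|x_j|\ge1/\eta'$. Accordingly, a loop of the first or second kind has $\alpha\ge\lambda-\eta$ and is unstable. ∎

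Our results do not decide the complexity of finding a stable matrix exactly at the two thresholds, or under a fixed margin for unconstrained static output feedback with a single plant.

## References

[1] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, *Complexity of output feedback stabilization*, arXiv:2609.20636, 2026.

[2] N. Aliyev and E. Mengi, *Large-scale minimization of the pseudospectral abscissa*, arXiv:2208.07540, 2022.

[3] T. Ando and K. Nishio, *Convexity properties of operator radii associated with unitary ρ-dilations*, Michigan Math. J., 20 (1973), pp. 303–307.

[4] B. Barak, P. Raghavendra, and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, in Proc. 52nd IEEE FOCS, 2011.

[5] G. Barkai and I. Shames, *On the NP-hardness of unconstrained static output feedback stabilization*, arXiv:2609.38728, 2026.

[6] L. Barto and M. Kozik, *Combinatorial gap theorem and reductions between promise CSPs*, arXiv:2107.09423, 2021.

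[7] V. Blondel and J. N. Tsitsiklis, *NP-hardness of some linear control design problems*, SIAM J. Control Optim., 35 (1997), pp. 2118–2127.

[8] J. Briët, O. Regev, and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput., 13 (2017).

[9] J. V. Burke, A. S. Lewis, and M. L. Overton, *Optimization and pseudospectra, with applications to robust stability*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 80–104.

[10] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[11] H.-L. Gau and P. Y. Wu, *Numerical range of S(φ)*, Linear Multilinear Algebra, 45 (1998), pp. 49–73.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[13] M. Gürbüzbalaban and M. L. Overton, *Some regularity results for the pseudospectral abscissa and pseudospectral radius of a matrix*, SIAM J. Optim., 22 (2012), pp. 281–285.

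[14] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Trans. Algorithms, 12 (2016).

[15] A. Horn, *On the eigenvalues of a matrix with prescribed singular values*, Proc. Amer. Math. Soc., 5 (1954), pp. 4–7.

[16] Z. Liu, *Computational complexity of static output feedback stabilization*, arXiv:2610.00390, 2026.

[17] J. Löfberg, *Static output-feedback stabilization is NP-hard*, arXiv:2609.16886, 2026.

[18] E. Mengi and M. L. Overton, *Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix*, IMA J. Numer. Anal., 25 (2005), pp. 648–669.

[19] B. Mirman, *Numerical ranges and Poncelet curves*, Linear Algebra Appl., 281 (1998), pp. 59–85.

[20] P. Raghavendra, *Optimal algorithms and inapproximability results for every CSP?*, in Proc. 40th ACM STOC, 2008.

[21] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990), pp. 411–430.

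[22] B. Sz.-Nagy, C. Foias, H. Bercovici, and L. Kérchy, *Harmonic Analysis of Operators on Hilbert Space*, 2nd ed., Springer, New York, 2010.
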